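# Local SVRG without a Variance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Vainsencher, Liu and Zhang for Local SVRG. Earlier proofs track the distance to the optimum and need a separate bound on the variance of the stochastic gradient. We track the distance to a slightly shifted point instead. The squared stochastic gradient then cancels in every step, whichever loss is sampled, and the analysis reduces to one deterministic inequality. With the original algorithm and parameters, the guaranteed reduction factor improves from $1/2$ to $3/16$.

## 1 Introduction

The problem studied here is to minimize

$$F(w)=n^{-1}\sum_{i=1}^n f_i(w),\qquad w\in\mathbb R^d,$$

where each $f_i$ is convex with a Lipschitz gradient, and $F$ is $\mu$ strongly convex with minimizer $w^*$. Typically $f_i(w)=\phi_i(x_i^\top w)$ is the loss on a data point. We do not require this form, so a smooth regularizer may be one of the summands.

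Stochastic Variance Reduced Gradient (SVRG) [2] converges linearly on such problems, at a rate governed by the smoothness of the losses. Vainsencher, Liu and Zhang [1] showed that only smoothness near the optimum need enter the rate. Their Local SVRG algorithm confines its iterates to a ball known to contain $w^*$, and samples each loss in proportion to its curvature there. We write $B(c,r)$ for the closed Euclidean ball with center $c$ and radius $r$.

**Definition 1.** Given a reference point $\tilde w$, let $L_{i,r}$ and $\tilde L_{i,r}$ be the Lipschitz constants of $\nabla f_i$ on $B(w^*,r)$ and on $B(\tilde w,r)$ respectively. For $C^2$ losses these are the largest Hessian norms on the two balls.

*Remark* 2. We use the cost model implicit in [1], in which computing one gradient $\nabla f_i$ or one constant $\tilde L_{i,r}$ takes $O(d)$ time.

The main theorem of [1], Theorem 5 there, says that a round of $\frac{128}{\mu}n^{-1}\sum_iL_{i,2r}+3$ stochastic steps halves the expected suboptimality. Theorem 3 below contains this statement. The separate result of [1] on dual coordinate ascent is not treated here.

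The proof in [1] invokes the Prox-SVRG theorem of Xiao and Zhang [3], which carries the difficulty. The shortest alternative we know is to adapt the original argument of Johnson and Zhang [2]. Recent expositions of both arguments are [4, 5, 6]. All of these bound the noise by comparing each loss gradient with its value at $w^*$. Our proof dispenses with that stage, and Section 2.2 lists what is saved.

The closest earlier idea comes from Allen-Zhu's Katyusha [7] (see also [8]). It compares gradients directly with those at $\tilde w$, and cancels the leftover term by mixing $\tilde w$ into the iterates. We do the mixing in the comparison point, so the algorithm is unchanged. Our auxiliary point $y$ is the one in the textbook proof of cocoercivity [9, Theorem 2.1.5], and the reason it stays in the ball appears in Drori [10, Theorem 3.1]. The telescoping is that of online gradient descent [11]. What we add is the shifted comparison point, and the proof and bound that follow from it. We have not found these in earlier work.

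## 2 Local smoothness and a shifted comparison point

An SVRG step is a gradient step on a randomly chosen convex model $h_i$ of $F$. All the models share their value and gradient at $\tilde w$, so on the ball they all lie below a single quadratic.

Expanding the squared distance to a point $z$ after a step $-\eta v$ produces a positive multiple of $\|v\|^2$, the term that usually calls for a variance bound. If convexity is applied at $z+\eta v$ rather than at $z$, this term changes sign. We choose $z$ so that $z+\eta v$ always lies between $w^*$ and the point $y$ at which the common quadratic has gradient $v$. The negative term then pays for the value of the model at $y$.

### 2.1 Convergence of Local SVRG

Algorithm 1 is the algorithm of [1] with the step size left free. The choice in [1] is $\eta=1/(16L)$.

---

**Algorithm 1** One round of Local SVRG, started from $\tilde w$.

1. Compute $\tilde v=\nabla F(\tilde w)$. If $\tilde v=0$, return $\tilde w$, which is optimal.
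2. Set $r=2\|\tilde v\|/\mu$ and $B=B(\tilde w,r)$. Let $\Pi_B$ be the Euclidean projection onto $B$.
3. Set $L=n^{-1}\sum_i\tilde L_{i,r}$, $\;p_i=\tilde L_{i,r}/(nL)$ and $w^0=\tilde w$.
4. For $t=1,\dots,m$, draw $i^t\sim p$ independently and set
$$v^t=\tilde v+\frac{\nabla f_{i^t}(w^{t-1})-\nabla f_{i^t}(\tilde w)}{np_{i^t}},\qquad w^t=\Pi_B\left(w^{t-1}-\eta v^t\right).$$
5. Return $\hat w=m^{-1}\sum_{t=1}^m w^t$.

---

The ball contains $w^*$, because strong convexity gives $0\ge\langle\tilde v,w^*-\tilde w\rangle+\frac\mu2\|w^*-\tilde w\|^2$. Also $\nabla F$ is $L$-Lipschitz on $B$, so $L\ge\mu>0$.

**Theorem 3.** *For $0<\eta\le1/L$ and $m\ge1$, Algorithm 1 takes $O(d(n+m))$ time, and*

$$\mathbb EF(\hat w)-F(w^*)\le\left(\eta L+\frac1{\mu\eta m}\right)\left(F(\tilde w)-F(w^*)\right).\tag{1}$$

*If $\eta=1/(16L)$ and $m\ge\frac{128}{\mu}n^{-1}\sum_iL_{i,2r}$, the factor in (1) is at most $3/16$.*

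*Remark* 4. Since $3/16<1/2$, this implies Theorem 5 of [1]. Halving the suboptimality needs only $m\ge37L/\mu$ at that step size, or $m\ge16L/\mu$ with $\eta=1/(4L)$.

*Proof.* Translate and subtract constants so that $\tilde w=0$ and every $f_i(0)=0$. The initial suboptimality is then $\Delta=-F(w^*)$. For $p_i>0$ define

$$h_i(w)=\langle\tilde v,w\rangle+\frac{f_i(w)-\langle\nabla f_i(0),w\rangle}{np_i},$$

so that $v^t=\nabla h_{i^t}(w^{t-1})$. Each $h_i$ is convex, has an $L$-Lipschitz gradient on $B$, and satisfies $h_i(0)=0$ and $\nabla h_i(0)=\tilde v$. Losses with $p_i=0$ are linear on $B$, so $\mathbb E_{i\sim p}h_i=F$ on $B$.

Put $\theta=\eta L\le1$ and take as comparison point

$$z=(1-\theta)w^*-\eta\tilde v.$$

Since $\|\tilde v\|=\|\nabla F(0)-\nabla F(w^*)\|\le L\|w^*\|$, we have $\|z\|\le\|w^*\|$. In particular $z\in B$.

*One step.* Fix any $w\in B$ and any model $h=h_i$. Let $v=\nabla h(w)$, $w^+=\Pi_B(w-\eta v)$ and $y=(v-\tilde v)/L$. The Lipschitz bound gives $\|y\|\le\|w\|$, so $y\in B$. Smoothness along the segment from $0$ to $y$ gives

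$$h(y)\le\langle\tilde v,y\rangle+\frac L2\|y\|^2=\frac{\|v\|^2-\|\tilde v\|^2}{2L}.\tag{2}$$

We now use, in order, that projection onto $B$ does not increase the distance to $z$, the identity $z+\eta v=(1-\theta)w^*+\theta y$, convexity of $h$, and (2):

$$\begin{aligned}
\frac{\|w^+-z\|^2-\|w-z\|^2}{2\eta}
&\le\langle v,z-w\rangle+\frac\eta2\|v\|^2\\
&=\langle v,(1-\theta)w^*+\theta y-w\rangle-\frac\eta2\|v\|^2\\
&\le(1-\theta)h(w^*)+\theta h(y)-h(w)-\frac\eta2\|v\|^2\\
&\le(1-\theta)h(w^*)-h(w).
\end{aligned}\tag{3}$$

*One round.* Sum (3) over the steps from $w^0,\dots,w^m$, the last of which is taken only in the analysis. Each model is drawn independently of the point where its step starts, so taking expectations yields

$$\sum_{t=0}^m\mathbb EF(w^t)\le\frac{\|z\|^2}{2\eta}-(m+1)(1-\theta)\Delta.$$

The left side is at least $m\,\mathbb EF(\hat w)$, by $F(w^0)=0$ and convexity. Strong convexity gives $\|z\|^2\le\|w^*\|^2\le2\Delta/\mu$. Hence $\mathbb EF(\hat w)\le\Delta/(\mu\eta m)-(1-\theta)\Delta$, and adding $\Delta$ proves (1).

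*Constants and cost.* Because $B\subseteq B(w^*,2r)$, we have $\tilde L_{i,r}\le L_{i,2r}$. The stated parameters therefore give $m\ge128L/\mu$, and a factor of at most $\frac1{16}+\frac{16}{128}=\frac3{16}$. Steps 1 to 3 take $O(dn)$ time. The alias method [12] samples from $p$ in $O(1)$ time after $O(n)$ preparation, and projection onto a ball is a rescaling. Each stochastic step thus takes $O(d)$ time. $\square$

*Remark* 5. With $B=\mathbb R^d$ and global smoothness constants, the same argument proves (1) for ordinary SVRG with importance sampling.

### 2.2 Comparison with variance based proofs

Every proof discussed here, ours included, ends by telescoping a squared distance. Before reaching that point, the argument of [2, 4, 6] takes four steps.

1. It proves the lemma
$$\|\nabla f_i(w)-\nabla f_i(w^*)\|^2\le2L_i\left(f_i(w)-f_i(w^*)-\langle\nabla f_i(w^*),w-w^*\rangle\right),\tag{4}$$
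where $L_i$ is a global smoothness constant.
2. It splits $v^t$ through the gradients at $w^*$, using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$.
3. It bounds a variance by a second moment, and applies (4) at both $w^{t-1}$ and $\tilde w$.
4. It absorbs the resulting multiple of $F(w^{t-1})-F(w^*)$ into the progress term.

The proximal argument [3, 5] also needs a lemma on inexact proximal steps, and must control the correlation between the noise and the next iterate.

In our proof, the choice of $z$ and the single quadratic bound (2) replace all of this. No second moment is estimated, and randomness enters only through $\mathbb E h_i=F$. Removing these steps also removes their cost in the bound. With $\theta=\eta L$ and $q=1/(\mu\eta m)$:

| Analysis | Factor per round | Below 1 for large $m$ when |
|---|---|---|
| Xiao and Zhang [3], used in [1] | $\dfrac{4\theta(1+1/m)+q}{1-4\theta}$ | $\theta<1/8$ |
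| Johnson and Zhang [2] | $\dfrac{2\theta+q}{1-2\theta}$ | $\theta<1/4$ |
| Theorem 3 | $\theta+q$ | $\theta<1$ |

The theorem of [3] also covers general nonsmooth regularizers, which lie outside both Theorem 3 and Theorem 5 of [1].

Localizing the earlier arguments requires one further step. The proof of (4) takes an auxiliary gradient step from $w$, which may leave $B$, and (4) can in fact fail for functions that are smooth and convex only on a convex subset [10, Proposition 2.1]. For a loss $\phi_i(x_i^\top w)$ this can be repaired by extending $\phi_i$ affinely outside an interval, but a general smooth regularizer needs another argument. The issue does not arise in (2), where the auxiliary step starts at the center of the ball and has length at most $r$.
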